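\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hV}{\widehat V}
\newcommand{\hP}{\widehat P}
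\newcommand{\hQ}{\widehat Q}
\newcommand{\nk}[1]{\lVert #1\rVert_{\kappa}}
\newcommand{\nsup}[1]{\lVert #1\rVert_{\infty}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Plug-in Planning for Finite-Horizon Markov Decision Processes without Burn-in or Horizon Logarithms, with Applications to Continuous-Time Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study planning from samples in time-homogeneous Markov decision processes with $S$ states, $A$ actions, horizon $H$, and total reward at most one. The plug-in method estimates a single transition kernel and reuses it at all $H$ steps. Existing analyses pay for this reuse with an extra factor of $H$, or with a burn-in term that has an extra factor of $S$. We prove that neither is needed. For every $\eps\in(0,1]$, the plug-in policy is $\eps$-optimal from every state with probability $1-\delta$, given $O(H\eps^{-2}\ln^4(eSA/(\eps\delta)))$ samples per state-action pair. This is optimal up to the logarithmic factor, which does not involve $H$. We also treat offline data with arbitrary sample counts, where a penalized plug-in method competes with every policy that the data cover. The proof leaves out blocks of state-action pairs and chains over the value functions that the omitted samples could produce. Two consequences follow. For continuous-time jump processes, the required observation time is independent of the jump rates. For time-homogeneous models with anchor features, the plug-in method attains the optimal cubic dependence on the horizon at every accuracy, which answers a question of \citet{cui2020}.
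\end{abstract}

\section{Introduction}

The most direct approach to reinforcement learning (RL) is to estimate a model and then plan as if the estimate were correct. This is the plug-in method. Its statistical behavior is well understood for two families of Markov decision processes (MDPs). In discounted MDPs, it is minimax optimal over the whole range of accuracies \citep{azar2013,agarwal2020,li2024breaking,zurek2024}. The same holds in finite-horizon MDPs that have a separate transition kernel, and hence separate samples, at each step \citep{li2024breaking}.

This paper concerns finite-horizon MDPs with a \emph{single} transition kernel, where both existing arguments break down. The estimated value function at one step depends on the very samples that are used at the preceding step, so there is no independence across time. In a discounted MDP, this dependence passes through one number per state and can be removed by a one-dimensional cover \citep{agarwal2020}. With a finite horizon it passes through $H$ numbers, and the corresponding cover has exponential size \citep{yin2021}.

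As a result, the known bounds are optimal only at high accuracy. \citet{cui2020} lose a factor of $H$, and list its removal and the full range of accuracies as open problems. With total reward at most one and $N$ samples per pair, \citet{ren2021} bound the loss of the plug-in policy by $\widetilde O(\sqrt{H/N}+SH/N)$. The second term is a \emph{burn-in} cost: the bound is vacuous unless $N\gtrsim SH$, and optimal only when $N\gtrsim S^2H$. If logarithms of $H$ are also to be avoided, the best known bound carries a burn-in term of order $S^8A^3$ \citep{zhou2026}. These logarithms matter when the MDP discretizes a continuous-time system, because $H$ then tends to infinity while the control problem stays fixed.

\subsection{Contributions}

We remove the burn-in and the logarithms of $H$ together. Our results are as follows.

\begin{itemize}
\item First, we show that the unmodified plug-in method needs $O(H\eps^{-2}\ln^4(eSA/(\eps\delta)))$ samples per pair, for every $\eps\in(0,1]$ (Theorem~\ref{thm:plugin}). Counted in batches of $H$ samples, the size of one episode, the total is $SA/\eps^2$ up to logarithms of $SA/(\eps\delta)$. This is the cost of a contextual bandit, and it cannot be improved beyond those logarithms (Proposition~\ref{prop:lower}). Table~\ref{tab:comparison} compares it with earlier bounds.

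The result follows from an inequality for the estimation error accumulated along an arbitrary, possibly data-dependent, policy (Theorem~\ref{thm:main}). Its proof rests on a balance between two quantities. If only the samples at $m$ pairs are varied, the resulting value functions have entropy about $m/\eps$ at uniform accuracy $\eps$. Two such functions at distance $\eps$ have a difference whose total variance along a trajectory is about $\eps$. The product does not depend on $\eps$, so each scale of a chaining argument has the same cost.

\item Second, we allow an arbitrary number $N_z$ of samples at each pair $z$. Subtracting a penalty proportional to $1/N_z$ from the rewards yields a policy whose loss against \emph{every} policy $\pi$ is $\widetilde O\big((\sum_z d^\pi(z)/N_z)^{1/2}\big)$, where $d^\pi(z)$ is the expected number of visits to $z$ (Theorem~\ref{thm:offline}). There is no burn-in term. The horizon enters only through $\ln\ln(e+H/N_{\min})$, where $N_{\min}$ is the smallest count.

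\item Third, we apply the inequality to two other models. In a continuous-time jump MDP with horizon $T$, it suffices to observe each pair for time $O(T\eps^{-2}\ln^4(eSA/(\eps\delta)))$, however large the jump rates are (Theorem~\ref{thm:ct}). For $M$ anchor features and per-step rewards in $[0,1]$, Appendix~\ref{app:anchor} proves the bound $\widetilde O(MH^3/\eps^2)$ for all $\eps\in(0,H]$, independently of $S$ and $A$.
\end{itemize}

\begin{table}[htbp]
\centering
\caption{Total number of samples for an $\eps$-optimal policy, up to logarithmic factors}
\label{tab:comparison}
\small
\begin{tabular}{@{}lllc@{}}
\toprule
Reference & Method & Samples & Free of $\ln H$\\
\midrule
\citet{li2024breaking} & plug-in, fresh samples at each step$^{*}$ & $SAH^2/\eps^2$ & no\\
\citet{ren2021} & plug-in & $H(SA/\eps^2+S^2A/\eps)$ & no\\
\citet{zhang2021} & online$^{\dagger}$ & $H(SA/\eps^2+S^2A/\eps)$ & no\\
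\citet{zhou2026} & online$^{\dagger}$ & $H(SA/\eps^2+S^8A^3/\eps)$ & yes\\
Theorem~\ref{thm:plugin} & plug-in & $SAH/\eps^2$ & yes\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize $^{*}$For rewards in $[0,1/H]$. \quad $^{\dagger}$Needs no simulator; optimality is for one initial distribution.}
\end{table}

\subsection{Related Work}

We discuss two lines of research, and then the origins of the tools that we use.

\paragraph{Planning from samples.}
\citet{azar2013} obtained the optimal rate for discounted MDPs by combining Bernstein's inequality with the law of total variance. \citet{agarwal2020} introduced the leave-one-out construction that our argument extends. For finite horizons, \citet{sidford2018} attain the optimal rate at small $\eps$ with a variance-reduced algorithm. The closest works are \citet{cui2020}, \citet{ren2021} and \citet{yin2021}, which all analyze the plug-in method with a single kernel. \citet{ren2021} avoid the burn-in when a fixed policy is evaluated, but not when the policy is optimized. For offline data, pessimism gives guarantees under single-policy coverage \citep{rashidinejad2021}, with no burn-in in discounted and time-inhomogeneous models \citep{li2024offline}.

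\paragraph{Horizon-free learning.}
\citet{jiang2018} asked whether the number of episodes must grow with $H$ when the total reward is bounded. \citet{wang2020} and \citet{zhang2021} reduced the growth to logarithms. \citet{li2021} removed it entirely, with a polynomial but suboptimal dependence on $S$, $A$ and $1/\eps$ in the generative model, and \citet{zhang2022} did so online in polynomial time. \citet{zhou2026} obtained the optimal leading term and asked whether the burn-in can be eliminated. A recent preprint \citep{preprint2026} reports that horizon-free online learning is strictly harder than contextual bandits. Theorem~\ref{thm:plugin} shows that, with a generative model, the gap is at most polylogarithmic in $SA/(\eps\delta)$.

\paragraph{Tools.}
Chaining is due to \citet{dudley1967}. The bounded variation of value functions in time is used by \citet{zhang2024}, and their monotonicity by \citet{zhou2026}. Our variance estimate is an elementary form of the principle that uniformly close semimartingales with drifts of bounded variation have close martingale parts \citep{barlow1990}. Adjustments proportional to $1/N_z$ appear as exploration bonuses in \citet{lee2025}. The new steps are to leave out blocks selected by the policy being evaluated, and to chain through representatives of least drift.

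\medskip
\noindent\textbf{Notations.}
Time is indexed by the number of steps that remain. For a distribution $P$ and a function $v$ on the states, $Pv$ and $\Var_P(v)$ are the mean and the variance of $v$. For a sequence $W=(W_0,\ldots,W_H)$ of such functions, $\nsup{W}=\max_{h,s}|W_h(s)|$. The letter $C$ denotes an absolute constant that may change between occurrences, and $\widetilde O$ hides logarithmic factors.

\section{Classical Finite-Horizon MDPs}\label{sec:classical}

A time-homogeneous MDP consists of the following objects:
\begin{itemize}
\item[(i)] an integer horizon $H\ge1$;
\item[(ii)] a set $\calS$ of $S$ states and, for each state $s$, a nonempty set $\calA(s)$ of at most $A$ actions;
\item[(iii)] for each pair $z=(s,a)$, a joint law of a reward in $[0,1]$ and a next state, with mean reward $r(z)$ and next-state distribution $P_z$.
\end{itemize}
We let the rewards take finitely many values, so that all sample spaces are finite. No bound depends on the number of values. General rewards can be rounded down to multiples of $\eps/H$, which changes the value of each policy by at most $\eps$.

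\begin{assumption}\label{asp:reward}
From every state and under every policy, the sum of the first $H$ rewards is at most one almost surely.
\end{assumption}

This normalization follows \citet{jiang2018}. It covers per-step rewards in $[0,1/H]$ as well as sparse rewards. We write $V^\pi_h(s)$ for the expected reward of a policy $\pi$ over $h$ steps from $s$. The optimal values satisfy
\[
V^*_0=0,\qquad V^*_h(s)=\max_{a\in\calA(s)}\{r(s,a)+P_{s,a}V^*_{h-1}\}.
\]

It is convenient to let policies stop early.

\begin{definition}\label{def:run}
A \emph{run} starts from a given state with a given number $h\le H$ of remaining steps and evolves in the true MDP. At each step it stops or plays an action, according to a possibly randomized and history-dependent rule. It stops when no steps remain. Its \emph{occupancy} $d$ records the probability $d_h(z)$ that $z$ is played with $h$ steps remaining. The set of all occupancies is $\calD$.
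\end{definition}

For an array $g=(g_h(z))$, put $\ip{d}{g}=\sum_{h=1}^H\sum_z d_h(z)g_h(z)$. Thus $\ip{d}{r}\in[0,1]$ is the expected reward of the run. For a sequence $W$ and $z=(s,a)$, define the drift and variance arrays
\[
(\calL W)_h(z)=W_h(s)-P_zW_{h-1},\qquad (\Gamma W)_h(z)=\Var_{P_z}(W_{h-1}).
\]
Telescoping along a run from $(s,h)$ gives Dynkin's formula
\begin{equation}\label{eq:dynkin}
\ip{d}{\calL W}=W_h(s)-\E[W_{\mathrm{end}}],
\end{equation}
where $W_{\mathrm{end}}$ is the value of $W$ at the state and time at which the run stops.

\section{Learning Formulation}\label{sec:formulation}

Let $\calZ$ be the set of pairs whose laws are unknown, and let $M=|\calZ|\ge1$. In the tabular problem $\calZ$ contains all pairs, so $M\le SA$. For each $z\in\calZ$ the learner receives $N_z\ge1$ samples of the reward and the next state. The counts are fixed and all samples are independent. Let $\hat r(z)$ and $\hP_z$ be the empirical mean reward and next-state distribution, and let $N_{\min}=\min_{z\in\calZ}N_z$. For $z\notin\calZ$ we set $\hat r(z)=r(z)$, $\hP_z=P_z$ and $N_z=\infty$. We measure how poorly the data cover a run by
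\[
\rho(d)=\sum_{h=1}^H\sum_{z\in\calZ}\frac{d_h(z)}{N_z}\le\frac{H}{N_{\min}}.
\]

For a penalty level $\lambda\ge0$, the learner sets $\hV_0=0$ and computes
\begin{equation}\label{eq:vi}
\hQ_h(z)=\hat r(z)-\frac{\lambda}{N_z}+\hP_z\hV_{h-1},\qquad
\hV_h(s)=\max\Big\{0,\max_{a\in\calA(s)}\hQ_h(s,a)\Big\}.
\end{equation}
The choice $\lambda=0$ is the plug-in method, that is, ordinary backward induction in the empirical MDP.

\begin{definition}
A policy is \emph{greedy} if it plays a maximizer of $\hQ_h(s,\cdot)$ whenever $\hV_h(s)>0$. A \emph{greedy run} follows a greedy policy and stops the first time that $\hV_h(s)=0$.
\end{definition}

The error that estimation introduces into one step of \eqref{eq:vi} is
\[
\xi=\hat r-r+\Xi\hV,\qquad\text{where}\quad(\Xi W)_h(z)=(\hP_z-P_z)W_{h-1}.
\]
The next proposition collects the properties of \eqref{eq:vi} that hold for every data set.

\begin{proposition}\label{prop:basic}
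Under Assumption~\ref{asp:reward}, the following hold for every data set of positive probability.
\begin{itemize}
\item[(i)] $0=\hV_0\le\hV_1\le\cdots\le\hV_H\le1$. The increments $\Delta_t=\nsup{\hV_{t+1}-\hV_t}$ are nonincreasing and satisfy $\sum_{t=0}^{H-1}\Delta_t\le S$. In particular, $\Delta_t\le S/(t+1)$.
\item[(ii)] For every run from $(s,h)$, with occupancy $d$,
\begin{equation}\label{eq:performance}
\hV_h(s)\ge\ip{d}{r}-\lambda\rho(d)+\ip{d}{\xi},
\end{equation}
and equality holds for a greedy run.
\end{itemize}
\end{proposition}

\section{Theory and Algorithm for Plug-in Planning}\label{sec:theory}

Proposition~\ref{prop:basic}(ii) reduces the analysis to bounding $\ip{d}{|\xi|}$. This section states that bound and derives the guarantees for a generative model and for offline data. Proofs are in Appendix~\ref{app:proofs}.

\subsection{The Accumulated Estimation Error}

Suppose for a moment that $\hV$ were independent of the samples. Bernstein's inequality would bound $|(\Xi\hV)_h(z)|$ by roughly $((\Gamma\hV)_h(z)/N_z)^{1/2}$. The variances along a run sum to a constant, so the accumulated error would be about $\sqrt{\rho(d)}$. In reality, both $\hV$ and the occupancy of the greedy run depend on the samples. A bound that is uniform over all functions on $\calS$ handles this dependence, but multiplies the error by $\sqrt S$.

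Our goal is to replace that factor by a power of
\[
\Lambda(\eta,\delta)=\ln\Big(\frac{eM}{\eta\delta}\,\min\big\{H,\ S\ln(e+H/N_{\min})\big\}\Big).
\]
The first entry of the minimum gives bounds that are free of $S$. The second gives bounds that are free of $H$ as soon as $N_{\min}\ge H$.

\subsection{Main Theoretical Results}

Our first theorem shows that reusing the samples costs only such a factor.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0\ge2$ with the following property. Suppose Assumption~\ref{asp:reward} holds. Fix $\eta\in(0,1]$ and $\delta\in(0,1)$, put $\kappa=C_0\Lambda(\eta,\delta)^4/\eta^2$, and fix $\lambda\in[0,\kappa]$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\ip{d}{|\hat r-r|+|\Xi\hV|}\le\eta\big(1+\kappa\rho(d)\big)\qquad\text{for all }d\in\calD.
\end{equation}
\end{theorem}

We outline the proof. Fix a block $B$ of $m$ pairs, together with all samples outside $B$. The samples in $B$ affect $\hV$ only through $m$ bounded monotone functions of time. The possible value functions therefore fall into about $e^{m/\eps}$ cells of diameter $\eps$, up to logarithms in the exponent. In each cell we select the function with the least total absolute drift under the \emph{true} kernel. This selection does not look at the actual samples in $B$. Yet the representative of the cell containing $\hV$ has no more drift than $\hV$ itself.

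Dynkin's formula then shows that representatives at consecutive scales differ by a function of total variance $O(\eps)$, which offsets the entropy $1/\eps$ per pair. To share the entropy $m/\eps$ among the pairs of $B$, those pairs must have comparable weights $\sum_h d_h(z)/N_z$. We therefore sort the pairs by weight and cut the list into dyadic blocks. Finally, the drift of $\hV$ is controlled by the left side of \eqref{eq:main}, and the resulting inequality closes.

When all pairs are sampled equally, Theorem~\ref{thm:main} gives our second main result.

\begin{theorem}\label{thm:plugin}
Suppose Assumption~\ref{asp:reward} holds. Let $\eps\in(0,1]$, $\delta\in(0,1)$ and $\lambda=0$, and suppose that
\[
N_{\min}\ge\frac{CH}{\eps^2}\ln^4\frac{eM\min\{H,S\}}{\eps\delta}
\]
for a sufficiently large absolute constant $C$. With probability at least $1-\delta$, every greedy policy $\hat\pi$ satisfies
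\[
V^*_h(s)-V^{\hat\pi}_h(s)\le\eps\quad\text{and}\quad|\hV_h(s)-V^*_h(s)|\le\eps/2
\qquad\text{for all }s\in\calS\text{ and }h\le H.
\]
\end{theorem}

In the tabular problem $M\min\{H,S\}\le(SA)^2$, which gives the bound in the abstract. The theorem requires no reward perturbation, sample splitting or tie-breaking rule. It applies when $S$ is far larger than $N_{\min}$, so that most transitions are never observed. A standard construction, in the manner of \citet{azar2013}, shows that only the logarithmic factor can be improved.

\begin{proposition}\label{prop:lower}
Let $S,A\ge2$, $H\ge1$, $\eps\le1/40$ and $\delta<1/4$. Consider an algorithm that samples pairs adaptively and, on every MDP satisfying Assumption~\ref{asp:reward}, returns with probability at least $1-\delta$ a policy that is $\eps$-optimal from every state. On some such MDP, its expected number of samples is at least
\[
\frac{(S-1)(A-1)H}{400\,\eps^2}\ln\frac1{4\delta}.
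\]
\end{proposition}

\subsection{A Penalized Algorithm for Offline Data}

With uneven counts, the plug-in policy may favor poorly sampled pairs. The right side of \eqref{eq:main} is affine in $\rho(d)$, so the penalty $\lambda=\eta\kappa$ cancels this risk and makes $\hV_H(s)-\eta$ a lower confidence bound for the value of the greedy policy. Algorithm~\ref{alg:offline} tries several values of $\eta$ and keeps the best bound.

\begin{algorithm}[ht]
\caption{Penalized Plug-in Planning}
\label{alg:offline}
\begin{algorithmic}[1]
\Require Samples, initial state $s_0$, tolerance $\eps\in(0,1]$, confidence parameter $\delta\in(0,1)$
\State Set $K\gets\lceil\log_2(1/\eps)\rceil$
\For{$k=0,\ldots,K$}
\State Set $\eta_k\gets2^{-k}$ and $\lambda_k\gets C_0\Lambda(\eta_k,\delta/(K+1))^4/\eta_k$
\State Solve \eqref{eq:vi} with $\lambda=\lambda_k$ to obtain values $\hV^{(k)}$ and a greedy policy $\hat\pi_k$
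\EndFor
\State \Return $\hat\pi_k$ for an index $k$ that maximizes $\hV^{(k)}_H(s_0)-\eta_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:offline}
Suppose Assumption~\ref{asp:reward} holds. With probability at least $1-\delta$, the output $\hat\pi$ of Algorithm~\ref{alg:offline} satisfies
\[
V^{\hat\pi}_H(s_0)\ge\ip{d}{r}-C\Big(\Lambda(\eps,\delta)^2\sqrt{\rho(d)}+\eps\Big)
\]
simultaneously for the occupancies $d$ of all runs from $(s_0,H)$.
\end{theorem}

For example, suppose that the data contain each pair at least as often as $n$ episodes of an optimal policy would in expectation. That policy then has $\rho(d)\le SA/n$, and the loss is $\widetilde O(\sqrt{SA/n})$ for every $n$. The algorithm does not need to know which policies are covered.

\begin{remark}
A pair with no samples can be assigned $N_z=1$ and one unseen sample. Since $\lambda_k\ge2$, its value $\hQ_h(z)$ is negative whatever that sample is, so the algorithm never needs it. The results also apply to data collected along trajectories, if one keeps the first $N_z$ outcomes at each pair for counts fixed in advance. Indeed, these outcomes can be read from independent lists drawn before the trajectories. The event that all these outcomes are available and the conclusion fails then has probability at most $\delta$.
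\end{remark}

\section{Case Study: Continuous-Time Jump Processes}\label{sec:ct}

Consider a controlled jump process on $\calS$ over a time interval of length $T$. Under action $a$, it jumps from $s$ to $s'\ne s$ at an unknown finite rate $q(s'\mid s,a)$, and earns reward at a known rate $c(s,a)\in[0,1/T]$. A policy is a measurable map from the state and the remaining time to an action, so actions may change between jumps. The generator is
\[
(\calQ v)(s,a)=\sum_{s'\ne s}q(s'\mid s,a)\big(v(s')-v(s)\big).
\]

The learner observes each pair $(s,a)$ for a total time $\tau$, and the process is returned to $s$ after each jump. The jump counts $n(s'\mid s,a)$ are independent Poisson variables with means $\tau q(s'\mid s,a)$. Let $\widehat\calQ$ be the generator with rates $n/\tau$. The plug-in method solves
\begin{equation}\label{eq:hjb}
\partial_t\hV_t(s)=\max_{a\in\calA(s)}\big\{c(s,a)+(\widehat\calQ\hV_t)(s,a)\big\},\qquad \hV_0=0,
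\end{equation}
and plays a maximizing action when time $t$ remains.

\begin{theorem}\label{thm:ct}
Let $\eps\in(0,1]$ and $\delta\in(0,1)$. If $\tau\ge CT\eps^{-2}\ln^4(eSA/(\eps\delta))$ for a sufficiently large absolute constant $C$, then, with probability at least $1-\delta$, the plug-in policy is $\eps$-optimal from every state.
\end{theorem}

Neither the method nor the required observation time involves an upper or lower bound on the rates. The number of recorded jumps does, of course, grow with them. \citet{gao2025} point out that standard discrete-time guarantees diverge as the time step shrinks, and their own online bounds depend on the extreme rates. Theorem~\ref{thm:main} is uniform in $H$, so here we can pass to the limit directly.

\section{Conclusion and Future Work}

We have shown that the plug-in method is optimal, at every accuracy, for finite-horizon MDPs with a single transition kernel. The remaining logarithmic factor does not involve the horizon. One inequality also covers offline data, continuous time and anchor features.

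Several questions remain. Our cover uses monotonicity of the value function in time, so it does not handle arbitrary time-dependent or terminal rewards. We do not know whether the term $\ln\ln(e+H/N_{\min})$ is necessary for very uneven counts, and we have not optimized the fourth power of the logarithm. Finally, our counts are fixed in advance, and we make no claim about online regret.

\appendix

\section{Case Study: Models with Anchor Features}\label{app:anchor}

In the anchor model of \citet{yang2019}, there are $M$ distinguished pairs $z_1,\ldots,z_M$ such that
\[
P_{s,a}=\sum_{k=1}^M\phi_k(s,a)P_{z_k}\qquad\text{for every }(s,a),
\]
where $\phi(s,a)$ is a known probability vector. In this appendix the rewards $r(s,a)\in[0,1]$ are known and unnormalized, so values lie in $[0,H]$. The plug-in method draws $N$ next states at each anchor and plans with $\hP_{s,a}=\sum_k\phi_k(s,a)\hP_{z_k}$. \citet{cui2020} prove a total sample bound of $\widetilde O(MH^4/\eps^2)$ and ask about removing one factor of $H$. \citet{ren2021} do so for $\eps\lesssim H/\min\{S,M\}$.

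\begin{theorem}\label{thm:anchor}
Let $\eps\in(0,H]$ and $\delta\in(0,1)$. If $N\ge CH^3\eps^{-2}\ln^4(eMH^2/(\eps\delta))$ for a sufficiently large absolute constant $C$, then, with probability at least $1-\delta$, the plug-in policy is $\eps$-optimal from every state.
\end{theorem}

\begin{proof}
Add $M$ auxiliary states and double the horizon. An original pair $(s,a)$ now earns $r(s,a)/H$ and moves to auxiliary state $k$ with probability $\phi_k(s,a)$. Auxiliary state $k$ has a single action, which earns nothing and has next-state distribution $P_{z_k}$. The new MDP satisfies Assumption~\ref{asp:reward}, and only its $M$ auxiliary pairs are unknown. Two steps of \eqref{eq:vi} with $\lambda=0$ equal one step of the original plug-in recursion, divided by $H$. Apply Theorem~\ref{thm:plugin} with horizon $2H$ and accuracy $\eps/H$.
\end{proof}

\section{Proofs of Statements}\label{app:proofs}

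We begin with a lemma that relates drift and variance. The propositions and theorems are then proved in order of appearance.

For $\kappa>0$, put $w(d)=1+\kappa\rho(d)$, and for an array $g$ define
\[
\nk{g}=\sup_{d\in\calD}\frac{\ip{d}{|g|}}{w(d)}.
\]
This is a norm that is monotone in $|g|$. It depends on the true MDP and the counts, but not on the samples. The array $1/N$ with entries $1/N_z$ satisfies $\nk{1/N}\le1/\kappa$.

\begin{lemma}\label{lem:energy}
Let $W=(W_0,\ldots,W_H)$ be a sequence of functions on $\calS$.
\begin{itemize}
\item[(i)] $\nk{\Gamma W}\le2\nsup{W}\nk{\calL W}+\nsup{W}^2$.
\item[(ii)] If $0\le W\le1$ and $\calL W\ge-g$ for an array $g\ge0$, then $\nk{\calL W}\le1+2\nk{g}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $z=(s,a)$ we have
\[
(\Gamma W)_h(z)=W_h(s)^2-(P_zW_{h-1})^2-(\calL(W^2))_h(z),
\]
and the difference of squares is at most $2\nsup{W}|(\calL W)_h(z)|$. By \eqref{eq:dynkin}, $-\ip{d}{\calL(W^2)}\le\nsup{W}^2$. Since $w(d)\ge1$, this proves (i). For (ii), use $|\calL W|\le\calL W+2g$ and note that $\ip{d}{\calL W}\le1$ by \eqref{eq:dynkin}.
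\end{proof}

\subsection{Proof of Proposition~\ref{prop:basic}}

The map that takes $\hV_{h-1}$ to $\hV_h$ is the same for all $h$, preserves order, and is nonexpansive in $\nsup{\cdot}$. Since $\hV_1\ge0=\hV_0$, the sequence $\hV_h$ is nondecreasing and $\Delta_t$ is nonincreasing. Every trajectory of the empirical MDP has positive probability in the true MDP. Assumption~\ref{asp:reward} thus gives $\hV_H\le1$ when $\lambda=0$, and a penalty can only lower the values. By monotonicity,
\[
\sum_t\Delta_t\le\sum_t\sum_s\big(\hV_{t+1}(s)-\hV_t(s)\big)\le S.
\]
This proves (i). For (ii), the definition of $\hQ$ gives, for $z=(s,a)$,
\begin{equation}\label{eq:drift}
(\calL\hV)_h(z)=\big[\hV_h(s)-\hQ_h(z)\big]+\hat r(z)-\frac{\lambda}{N_z}+(\Xi\hV)_h(z).
\end{equation}
Insert this into \eqref{eq:dynkin}. The bracket and $\hV_{\mathrm{end}}$ are nonnegative, and both vanish along a greedy run. \qed

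\subsection{Proof of Theorem~\ref{thm:main}}

Write $\Lambda=\Lambda(\eta,\delta)\ge1$, $I=\lfloor\log_2M\rfloor+1$ and $\eps_j=2^{-j}$. In this subsection, constants denoted by $C$ do not depend on $C_0$, and we consider only data sets of positive probability. By \eqref{eq:drift},
\begin{equation}\label{eq:driftlower}
\calL\hV\ge-\lambda/N-|\Xi\hV|,\qquad\text{where}\quad\nk{\lambda/N}\le1.
\end{equation}

We first replace the $H$ time steps by a small grid. Given $h_0\in\{0,\ldots,H-1\}$ and a set $\calT\subset\{h_0,\ldots,H-1\}$ containing $h_0$, let $\underline t$ be the largest element of $\calT$ not exceeding $t$. The \emph{frozen version} $\overline W$ of a sequence $W$ is defined by $\overline W_t=W_{\underline t}$ for $h_0\le t\le H-1$, and $\overline W_t=W_t$ for all other $t$.

\begin{lemma}\label{lem:grid}
If $C_0$ is large enough, there are a set $\calG$ of data sets, an integer $J\ge0$, and $h_0$ and $\calT$ as above, all deterministic, such that
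\[
\Prob(\calG)\ge1-\delta/2,\qquad J+1\le C\Lambda,\qquad\ln(1+2|\calT|)\le C(\Lambda+\ln C_0).
\]
Moreover, let $V$ and $V'$ be the solutions of \eqref{eq:vi} for any two data sets in $\calG$, and let $\hat r$ and $\Xi$ refer to the first. Then:
\begin{itemize}
\item[(a)] $\nk{\hat r-r}\le\eta/2$;
\item[(b)] $\nk{\mathbf 1_{\{h\le h_0\}}\Xi V}\le\eta/10$, and $\nsup{V_h-V'_h}\le\eps_J$ for $h\le h_0$;
\item[(c)] $\nsup{V-\overline V}\le\eps_J$ and $\nk{\Gamma(V-\overline V)}\le\eps_J/6$;
\item[(d)] if $\nsup{V-V'}\le2\eps_J$, then $\nk{\Xi(V-\overline{V'})}\le\eta/(10I)$.
\end{itemize}
\end{lemma}

\begin{proof}
By Bernstein's inequality, the average of $N$ i.i.d.\ variables in $[0,1]$ with mean $\mu$ is within $\sqrt{2\mu\ell/N}+\ell/N$ of $\mu$, except with probability $2e^{-\ell}$. In both cases below, $\calG$ imposes
\begin{equation}\label{eq:rewardconc}
|\hat r(z)-r(z)|\le\sqrt{2r(z)\ell/N_z}+\ell/N_z,\qquad z\in\calZ,
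\end{equation}
for some $\ell\le C\Lambda$. We take $C_0$ so large that $\kappa\ge32\ell/\eta^2$. The Cauchy--Schwarz inequality and $\ip{d}{r}\le1$ give $\ip{d}{|\hat r-r|}\le\sqrt{2\ell\rho(d)}+\ell\rho(d)$. Hence $\nk{\hat r-r}\le\sqrt{2\ell/\kappa}+\ell/\kappa\le\eta/2$, which is (a).

\smallskip
\noindent\textbf{Case 1: $H\le S\ln(e+H/N_{\min})$.}
Here $\ln H\le\Lambda$. Define $\calG$ by \eqref{eq:rewardconc} with $\ell=\ln(4M/\delta)$. Take $h_0=0$, $\calT=\{0,\ldots,H-1\}$, and the least $J$ with $\eps_J\le\eta/(40IH)$. Freezing does nothing, so (b) and (c) are immediate. In (d), each entry of $\Xi(V-V')$ has absolute value at most $4\eps_J$, and a run has at most $H$ steps.

\smallskip
\noindent\textbf{Case 2: $H>S\ln(e+H/N_{\min})$.}
Here $\ln S+\ln\ln(e+H/N_{\min})\le\Lambda$. Put $\ell=\ln(4M(S+1)/\delta)$. Define $\calG$ by \eqref{eq:rewardconc} together with
\[
|\hP_z(s')-P_z(s')|\le\sqrt{2P_z(s')\ell/N_z}+\ell/N_z,\qquad z\in\calZ,\ s'\in\calS.
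\]
Then $\Prob(\calG)\ge1-\delta/2$. Take the least $J$ with $\eps_J\le(\eta/(380IS))^2$, and put
\[
\gamma=\frac{\eps_J}{846S^2},\qquad x=\frac{\eps_J}{64S},\qquad h_0=\min\big\{H-1,\lfloor x^2N_{\min}/\kappa\rfloor\big\}.
\]
Let $\calT$ consist of the terms not exceeding $H-1$ in the sequence $t_0=h_0$, $t_{i+1}=t_i+1+\lfloor\gamma(t_i+1)\rfloor$. Since $t_{i+1}+1\ge(1+\gamma)(t_i+1)$,
\[
|\calT|\le1+\frac2\gamma\ln\frac{H}{h_0+1}\le1+\frac2\gamma\Big[\ln\Big(e+\frac H{N_{\min}}\Big)+\ln\frac{\kappa}{x^2}\Big].
\]
The quantities $2^J$, $1/\gamma$ and $1/x$ are bounded by fixed polynomials in $IS/\eta$. This proves the bounds on $J$ and $|\calT|$.

\emph{A crude bound.} For a function $v$ on $\calS$, write
\[
(\hP_z-P_z)v=\sum_{s'}\big(\hP_z(s')-P_z(s')\big)\big(v(s')-P_zv\big).
\]
On $\calG$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:crude1}
|(\hP_z-P_z)v|\le\sqrt{2S\ell\Var_{P_z}(v)/N_z}+2S\ell\nsup{v}/N_z.
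\end{equation}
Sum this against an occupancy, and use the Cauchy--Schwarz inequality and $\ell\le\kappa$. For every sequence $W$, we obtain
\begin{equation}\label{eq:crude2}
\nk{\Xi W}\le\sqrt{2S\nk{\Gamma W}}+2S\nsup{W}.
\end{equation}
Suppose now that $0\le W\le1$ and $\calL W\ge-g-|\Xi W|$ with $g\ge0$. By Lemma~\ref{lem:energy} and \eqref{eq:crude2}, the number $y=\nk{\calL W}$ satisfies
\[
y\le1+2\nk{g}+2\sqrt{2S(2y+1)}+4S\le\frac y2+\frac54+2\nk{g}+12S.
\]
Therefore
\begin{equation}\label{eq:crude3}
\nk{\calL W}\le4\nk{g}+27S.
\end{equation}
With \eqref{eq:driftlower}, this yields $\nk{\calL V}\le31S$, and Lemma~\ref{lem:energy}(i) then yields $\nk{\Gamma V}\le63S$. The same bounds hold for $V'$.

\emph{Proof of (b).} For every occupancy, the steps $h\le h_0$ contribute at most $h_0/N_{\min}\le x^2/\kappa$ to $\rho(d)$. Summing \eqref{eq:rewardconc} and \eqref{eq:crude1} over these steps gives
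\[
\nk{\mathbf 1_{\{h\le h_0\}}(|\hat r-r|+|\Xi V|)}\le\sqrt2\,x+x^2+\sqrt{126}\,Sx+2Sx^2\le16Sx=\eps_J/4.
\]
This proves the first claim. For the second, take a run from $(s,h)$, with $h\le h_0$, that is greedy for the first data set. Its occupancy has $w(d)\le2$. Applying \eqref{eq:performance} to this run for both data sets, with error arrays $\xi$ and $\xi'$, gives
\[
V_h(s)-V'_h(s)\le\ip{d}{|\xi|+|\xi'|}\le\eps_J.
\]
The reverse inequality follows by symmetry.

\emph{Proof of (c).} For $h_0\le t\le H-1$ we have $t-\underline t\le\gamma(\underline t+1)$. Proposition~\ref{prop:basic}(i) gives $\nsup{V-\overline V}\le\gamma S\le\eps_J$. For such $t$ and $z=(s,a)$, monotonicity and \eqref{eq:vi} give
\[
\overline V_{t+1}(s)\ge V_{\underline t}(s)\ge V_{\underline t+1}(s)-\Delta_{\underline t}\ge\hP_z\overline V_t-\lambda/N_z-\Delta_{\underline t}.
\]
At steps $h\le h_0$, the drifts of $\overline V$ and $V$ agree. Hence $\calL\overline V\ge-g-|\Xi\overline V|$, where $g_{t+1}(z)$ equals $\lambda/N_z+\Delta_{\underline t}$ for $t\ge h_0$ and $\lambda/N_z$ otherwise.

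Since $\gamma\le1$, we have $\underline t\ge\lfloor t/2\rfloor$, so $\sum_t\Delta_{\underline t}\le2\sum_t\Delta_t\le2S$. Thus $\nk{g}\le3S$, and \eqref{eq:crude3} gives $\nk{\calL\overline V}\le39S$. By Lemma~\ref{lem:energy}(i),
\[
\nk{\Gamma(V-\overline V)}\le2\gamma S\cdot70S+\gamma^2S^2\le141\gamma S^2=\eps_J/6.
\]

\emph{Proof of (d).} Write $W=V-\overline{V'}=(V-V')+(V'-\overline{V'})$. Then $\nsup{W}\le3\eps_J$. By Lemma~\ref{lem:energy}(i) and part (c),
\[
\nk{\Gamma W}\le2\big(4\eps_J\cdot62S+4\eps_J^2\big)+\eps_J/3\le512S\eps_J.
\]
Now \eqref{eq:crude2} gives $\nk{\Xi W}\le32S\sqrt{\eps_J}+6S\eps_J\le38S\sqrt{\eps_J}\le\eta/(10I)$.
\end{proof}

We turn to the theorem itself. Take $\calG$, $J$, $h_0$ and $\calT$ from Lemma~\ref{lem:grid}, and set
\[
\theta=\frac{\eta}{2000\,I(J+1)},\qquad L=\ln\frac{4(J+1)M(1+2|\calT|)^2}{\delta}.
\]
We have $I(J+1)^2L\le C\Lambda^4(1+\ln C_0)$. We may therefore fix an absolute constant $C_0$ so large that
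\begin{equation}\label{eq:kappa}
\frac{2(J+1)L}{\theta\kappa}\le\frac{\eta}{10}.
\end{equation}

\paragraph{Step 1: Cells.}
Fix a block $B\subset\calZ$ of size $m\ge1$, and fix the samples at all pairs outside $B$. Let $\Omega$ be the finite set of data sets in $\calG$ that have these outside samples. If $\Omega$ is empty, there is nothing to construct. For a data set in $\Omega$, define
\[
u_t(z)=\max\{0,\hQ_{t+1}(z)\},\qquad0\le t\le H-1.
\]
Then $\hV_{t+1}(s)=\max_au_t(s,a)$. Moreover, $u_t(z)$ lies in $[0,1]$ and is nondecreasing in $t$.

For $j=0,\ldots,J$, partition $\Omega$ into \emph{cells of level $j$} according to the array
\[
\big(\lfloor u_t(z)/\eps_j\rfloor\big)_{z\in B,\,t\in\calT}.
\]
These partitions are nested. A nondecreasing map from $\calT$ to $\{0,\ldots,2^j\}$ is determined by the first time, if any, at which it reaches or exceeds each positive value. So there are at most $(|\calT|+1)^{2^jm}$ cells of level $j$.

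We claim that the value functions $V,V'$ of two data sets in one cell of level $j$ satisfy
\begin{equation}\label{eq:diameter}
\nsup{V-V'}\le2\eps_j.
\end{equation}
At times $t\le h_0$, this follows from Lemma~\ref{lem:grid}(b). Suppose the bound holds at a time $t\ge h_0$. For $z\notin B$, the two data sets have the same samples, so $|u_t(z)-u'_t(z)|\le\nsup{V_t-V'_t}\le2\eps_j$. For $z\in B$, we have $|u_{\underline t}(z)-u'_{\underline t}(z)|\le\eps_j$. By Lemma~\ref{lem:grid}(c), both $u_t(z)-u_{\underline t}(z)$ and $u'_t(z)-u'_{\underline t}(z)$ lie in $[0,\eps_J]$. Again $|u_t(z)-u'_t(z)|\le2\eps_j$. Maximizing over actions proves the bound at time $t+1$.

\paragraph{Step 2: Representatives of least drift.}
In each cell, use a fixed rule to choose a data set whose value function $V$ minimizes $\nk{\calL V}$. Call this $V$ the \emph{representative} of the cell.

Consider any data set in $\Omega$, with value function $\hV$, and put $\nu=\nk{\calL\hV}$. Let $V^j$ be the representative of its cell of level $j$. Put $V^{-1}=0$ and
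\[
D^j=\overline{V^j}-\overline{V^{j-1}},\qquad j=0,\ldots,J.
\]
By nestedness, $D^j$ is determined by the cell of level $j$. For $j\ge1$, both $V^j$ and $V^{j-1}$ come from the same cell of level $j-1$. Thus \eqref{eq:diameter}, together with $0\le V^0\le1$, gives
\[
\nsup{D^j}\le\nsup{V^j-V^{j-1}}\le4\eps_j,\qquad j=0,\ldots,J.
\]
Minimality gives $\nk{\calL V^j}\le\nu$ for every $j$. By Lemma~\ref{lem:energy}(i), $\nk{\Gamma(V^j-V^{j-1})}\le16\eps_j(\nu+1)$. The sequence $D^j$ is the sum of $V^j-V^{j-1}$ and at most two freezing errors. The variance of a sum of three terms is at most three times the sum of their variances, so Lemma~\ref{lem:grid}(c) yields
\begin{equation}\label{eq:increment}
\nk{\Gamma D^j}\le48\eps_j(\nu+1)+\eps_J\le49\eps_j(\nu+1).
\end{equation}
Finally, $\sum_jD^j=\overline{V^J}$. By \eqref{eq:diameter} and Lemma~\ref{lem:grid}(d),
\begin{equation}\label{eq:residual}
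\Big\lVert\Xi\Big(\hV-\sum_{j=0}^JD^j\Big)\Big\rVert_\kappa\le\frac{\eta}{10I}.
\end{equation}

\paragraph{Step 3: Concentration within a block.}
Keep the outside samples fixed, and draw the samples in $B$ from their original product law. We do not condition on $\calG$. The collection of cells, and the increment attached to each cell, are deterministic given the outside samples. For the increment $D$ of a fixed cell of level $j$, and for $z\in B$, define
\[
Z_z(D)=\max_{t\in\calT}\Big[\frac{N_z\theta}{\eps_j}\,|(\hP_z-P_z)D_t|-\frac{N_z\theta^2}{\eps_j^2}\Var_{P_z}(D_t)\Big]_+.
\]
If $s'\sim P_z$, then $Y=(\theta/\eps_j)(D_t(s')-P_zD_t)$ is centered and $|Y|\le8\theta\le1$. Hence $\E e^{\pm Y}\le\exp(\E Y^2)$. Multiplying over the $N_z$ samples, and summing over $t$ and the two signs, gives $\E e^{Z_z(D)}\le1+2|\calT|$.

The variables $Z_z(D)$, $z\in B$, are independent. By Markov's inequality and the count of cells, the inequality
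\begin{equation}\label{eq:block}
\sum_{z\in B}Z_z(D)\le2^jmL
\end{equation}
fails for some cell of level $j$ with probability at most
\[
(|\calT|+1)^{2^jm}(1+2|\calT|)^me^{-2^jmL}\le\Big(\frac{\delta}{4(J+1)M}\Big)^m.
\]
Average over the outside samples, and sum over $j$, over $m\ge1$, and over the at most $M^m$ blocks of size $m$. The total is at most $\delta/3$. Thus, with probability at least $1-\delta$, the actual data set lies in $\calG$ and \eqref{eq:block} holds for all blocks, levels and cells. We work on this event from now on.

\paragraph{Step 4: Blocks adapted to an occupancy.}
Let $d\in\calD$ be arbitrary, and put $p_z=\sum_hd_h(z)/N_z$, so that $\sum_{z\in\calZ}p_z=\rho(d)$. Order these weights as $p_{(1)}\ge\cdots\ge p_{(M)}$. For $i=0,\ldots,I-1$, let $B_i$ consist of the pairs whose rank is in $[2^i,2^{i+1})$. For $i\ge1$, the weights with rank in $(2^{i-1},2^i]$ sum to at least $2^{i-1}p_{(2^i)}$. Hence
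\begin{equation}\label{eq:sorting}
\sum_{i=0}^{I-1}|B_i|\max_{z\in B_i}p_z\le\sum_{i=0}^{I-1}2^ip_{(2^i)}\le2\rho(d).
\end{equation}

For each $B_i$, the actual data set belongs to the corresponding set $\Omega$. Let $D^{i,0},\ldots,D^{i,J}$ be its increments from Step~2. These sequences are frozen, so the definition of $Z_z$ gives, for all $h>h_0$ and $z\in B_i$,
\[
|(\Xi D^{i,j})_h(z)|\le\frac{\theta}{\eps_j}(\Gamma D^{i,j})_h(z)+\frac{\eps_jZ_z(D^{i,j})}{\theta N_z}.
\]
Multiply by $d_h(z)$ and sum. By \eqref{eq:increment} and \eqref{eq:block},
\[
\sum_{h>h_0}\sum_{z\in B_i}d_h(z)\,|(\Xi D^{i,j})_h(z)|\le49\,\theta(\nu+1)\,w(d)+\frac L\theta\,|B_i|\max_{z\in B_i}p_z.
\]
Sum over $i$ and $j$, using \eqref{eq:sorting}. Add the residual \eqref{eq:residual} once for each of the $I$ blocks, and use Lemma~\ref{lem:grid}(b) for the steps $h\le h_0$. Dividing by $w(d)$ and taking the supremum over $d$, we find that $X=\nk{\Xi\hV}$ satisfies
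\begin{equation}\label{eq:self}
X\le\frac{\eta}{10}+\frac{\eta}{10}+49I(J+1)\theta(\nu+1)+\frac{2(J+1)L}{\theta\kappa}\le\frac{3\eta}{10}+\frac{\eta}{40}(\nu+1),
\end{equation}
where the last step uses \eqref{eq:kappa} and the definition of $\theta$.

\paragraph{Step 5: Closing the inequality.}
By \eqref{eq:driftlower} and Lemma~\ref{lem:energy}(ii), $\nu\le3+2X$. Since $\eta\le1$, \eqref{eq:self} becomes $X\le2\eta/5+X/20$. As $X$ is finite, $X\le\eta/2$. Together with Lemma~\ref{lem:grid}(a), this proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:plugin}}

Apply Theorem~\ref{thm:main} with $\eta=\eps/4$ and $\lambda=0$. Since $N_{\min}\ge H$, we have
\[
\Lambda(\eta,\delta)\le\ln\frac{8eM\min\{H,S\}}{\eps\delta}.
\]
For $C$ large enough, the hypothesis therefore implies $N_{\min}\ge\kappa H$. Then $\kappa\rho(d)\le1$, and $\ip{d}{|\xi|}\le\eps/2$ for all $d\in\calD$.

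Applying \eqref{eq:performance} to an optimal policy gives $\hV_h(s)\ge V^*_h(s)-\eps/2$. Applying it to the greedy run of $\hat\pi$ gives $\hV_h(s)\le V^{\hat\pi}_h(s)+\eps/2$, because the rewards after the run stops are nonnegative. Both claims follow. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Take $S-1$ decision states and an absorbing state with no reward. Action $a$ at a decision state $s$ stays at $s$, without reward, with probability $1-1/H$. Otherwise it moves to the absorbing state and pays a Bernoulli reward of mean $1/2+\beta_{s,a}$. In the base model, $\beta_{s,1}=5\eps$ and $\beta_{s,a}=0$ for $a\ne1$. For a pair $(s,a)$ with $a\ne1$, the alternative model changes only $\beta_{s,a}$, to $10\eps$.

From $s$, every policy is absorbed with probability $p=1-(1-1/H)^H>1/2$. Let $y$ be the probability that a given policy is absorbed through action $1$, which is the same in both models. The policy loses $5\eps(p-y)$ in the base model and at least $5\eps y$ in the alternative. These losses sum to more than $2\eps$, so no policy is $\eps$-optimal in both.

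By the Bretagnolle--Huber inequality, $\mu(E^c)+\mu'(E)\ge\frac12e^{-\mathrm{KL}(\mu\|\mu')}$ for any event $E$ and laws $\mu,\mu'$ \citep[Theorem~14.2]{lattimore2020}. The laws of the algorithm's transcript in the two models must therefore have divergence at least $\ln(1/(4\delta))$. Each sample at $(s,a)$ contributes
\[
-\frac1{2H}\ln(1-400\eps^2)\le\frac{400\eps^2}{H},
\]
and other samples contribute nothing. By the chain rule, the expected number of samples at $(s,a)$ in the base model is at least $H\ln(1/(4\delta))/(400\eps^2)$. Sum over the $(S-1)(A-1)$ pairs. \qed

\subsection{Proof of Theorem~\ref{thm:offline}}

For each $k$, apply Theorem~\ref{thm:main} with $\eta=\eta_k$, failure probability $\delta/(K+1)$, and $\lambda=\lambda_k=\eta_k\kappa$. With probability at least $1-\delta$, the error array $\xi^{(k)}$ satisfies $\ip{d}{|\xi^{(k)}|}\le\eta_k+\lambda_k\rho(d)$ for all $k$ and $d$. Use \eqref{eq:performance} first for the greedy run and then for any run from $(s_0,H)$. This gives
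\[
V^{\hat\pi_k}_H(s_0)\ \ge\ \hV^{(k)}_H(s_0)-\eta_k\ \ge\ \ip{d}{r}-2\eta_k-2\lambda_k\rho(d).
\]
The algorithm maximizes the middle expression, so
\[
V^{\hat\pi}_H(s_0)\ge\ip{d}{r}-2\min_k\{\eta_k+\lambda_k\rho(d)\}.
\]
Write $\Lambda=\Lambda(\eps,\delta)$. Since $\eta_k\ge\eps/2$ and $K+1\le2/\eps$, we have $\Lambda(\eta_k,\delta/(K+1))\le\Lambda+\ln(4/\eps)\le3\Lambda$. Put $y=\max\{\eps,\Lambda^2\sqrt{\rho(d)}\}$. If $y>1$, the claim is trivial. Otherwise some $k\le K$ has $y/2<\eta_k\le y$, and for this index $\eta_k+\lambda_k\rho(d)\le(1+162C_0)y$. \qed

\subsection{Proof of Theorem~\ref{thm:ct}}

We use Dynkin's formula for controlled jump processes \citep[Theorem~3.1]{guo2015}. In our finite setting it states that, for every policy and every $W_t(s)$ that is continuously differentiable in $t$,
\begin{equation}\label{eq:ctdynkin}
W_T(s)=\E\Big[W_0(s_0)+\int_0^T\big(\partial_tW_t(s_t)-(\calQ W_t)(s_t,a_t)\big)\,\mathrm dt\ \Big|\ s_T=s\Big].
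\end{equation}
Here $(s_t,a_t)$ is the state-action pair when time $t$ remains. Let $Y$ solve
\begin{equation}\label{eq:Y}
\partial_tY_t(s)=\max_{a\in\calA(s)}\big\{|((\widehat\calQ-\calQ)\hV_t)(s,a)|+(\calQ Y_t)(s,a)\big\},\qquad Y_0=0.
\end{equation}
Equations \eqref{eq:hjb} and \eqref{eq:Y} form a system with a globally Lipschitz right side. Its solution is a function of the table $n$ of jump counts. We first show that
\begin{equation}\label{eq:Ybound}
\Prob\big(\nsup{Y_T}>\eps/2\big)\le\delta.
\end{equation}

For a large integer $H$, put $\sigma=T/H$. Consider the discrete-time MDP with deterministic rewards $\sigma c(s,a)$ and transitions $P_{s,a}v=v(s)+\sigma(\calQ v)(s,a)$. It satisfies Assumption~\ref{asp:reward}. Draw $N=\lceil\tau/\sigma\rceil\ge\tau H/T$ samples at each pair. Let $\hV^{H}$ be the plug-in values, and define
\[
Y^H_0=0,\qquad Y^H_h(s)=\max_{a\in\calA(s)}\big\{|(\Xi\hV^H)_h(s,a)|+P_{s,a}Y^H_{h-1}\big\}.
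\]
Then $Y^H_H(s)=\ip{d}{|\Xi\hV^H|}$ for the run that plays the maximizing actions. The hypothesis on $\tau$ implies the hypothesis of Theorem~\ref{thm:plugin} for every $H$. The proof of that theorem gives $\Prob(\nsup{Y^H_H}>\eps/2)\le\delta$.

The pair $(\hV^H,Y^H)$ depends on the samples only through the table $n$ of transitions that change the state. For a fixed table, it is exactly the Euler scheme with step $\sigma$ for \eqref{eq:hjb} and \eqref{eq:Y}, with the rates $n/\tau$ replaced by $n/(N\sigma)$. Since $N\sigma\to\tau$, convergence of the Euler scheme gives $Y^H_H\to Y_T$ for each fixed $n$ as $H\to\infty$. Moreover, the multinomial probability $\mu_H(n)$ of each table converges to its Poisson probability $\mu(n)$. By Fatou's lemma,
\[
\sum_n\mu(n)\mathbf 1_{\{\nsup{Y_T}>\eps/2\}}\le\liminf_{H\to\infty}\sum_n\mu_H(n)\mathbf 1_{\{\nsup{Y^H_H}>\eps/2\}}\le\delta,
\]
which is \eqref{eq:Ybound}.

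Now fix a table with $\nsup{Y_T}\le\eps/2$. Applying \eqref{eq:ctdynkin} to $Y$ shows that, for every policy and initial state,
\[
\E\int_0^T\big|((\widehat\calQ-\calQ)\hV_t)(s_t,a_t)\big|\,\mathrm dt\le\eps/2.
\]
Applying it to $\hV$ and using \eqref{eq:hjb} gives
\[
\hV_T(s)\ge\E\int_0^T\big(c+(\widehat\calQ-\calQ)\hV_t\big)(s_t,a_t)\,\mathrm dt,
\]
with equality for the plug-in policy. Thus no policy earns more than $\hV_T(s)+\eps/2$, while the plug-in policy earns at least $\hV_T(s)-\eps/2$. \qed

\end{document}
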